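\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Gs}{\mathcal{N}}
\newcommand{\Dd}{\mathcal{D}_{\mathrm{d}}}
\newcommand{\Ded}{\mathcal{D}_{\mathrm{ed}}}

\title{Indirect Gaussian Rate Distortion Functions with Side Information:
A Proof of Water-Filling by Adding Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the water-filling formula for the single-letter
indirect rate distortion functions (RDFs) of jointly Gaussian vectors under
square-error distortion, with side information at the decoder alone or at
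both terminals. The converse adds independent noise to the conditional mean
of the source until every eigenvalue of its conditional covariance is at
least the water level. One application of the Shannon lower bound to this
noisier vector gives the exact rate, and a linear test channel attains it.
There is no reduction to Gaussian test channels, no splitting into scalar
problems, and no optimization over distortion allocations. The argument
recovers the main theorem of Stylianou, Gkagkos and Charalambous, including
the equality of the two RDFs and the optimal covariance matrices, without
its assumptions of equal dimensions and invertibility.
\end{abstract}

\section{Introduction}

The least rate at which a memoryless source can be described to a given
accuracy is its rate distortion function (RDF) \cite{shannon,berger}. For a
Gaussian vector under square-error distortion, the RDF is obtained by reverse
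water-filling on the eigenvalues of the covariance matrix
\cite[Theorem~10.3.3]{cover}.

In the indirect problem, which goes back to Dobrushin and Tsybakov \cite{dt},
the encoder has only a noisy measurement of the source. Wolf and Ziv
\cite{wolfziv} showed that, for square error, it suffices to compress the
conditional mean. Decoder side information was studied by Wyner and Ziv
\cite{wz,wyner}, and the two features were combined for scalar Gaussian random
variables (RVs) by Yamamoto and Itoh \cite{yamamoto} and by Draper and Wornell
\cite{draper}. The combined model describes, for instance, a sensor reporting
to a node that has measurements of its own. Tian and Chen \cite{tianchen} gave
a water-filling formula for Gaussian vectors, and Zahedi et al.\ \cite{zahedi}
considered covariance constraints. Stylianou, Gkagkos and Charalambous
\cite{sgc}, building on \cite{gc}, used realization theory to derive a
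water-filling solution and optimal test channels, with the side information
either known or unknown to the encoder.

This paper gives a simpler proof of the main result of \cite{sgc}, its
Theorem~1. The formula is known. Our contribution is the converse argument,
which reaches the formula without solving a minimization problem.

\subsection{Problem Statement and Discussion}

Throughout, $(X,S,Y)$ is a zero-mean jointly Gaussian triple. The source $X$
takes values in $\mathbb{R}^n$. The encoder's measurement $S$ and the side
information $Y$ have arbitrary finite dimensions. A reproduction $\Xh$ takes
values in $\mathbb{R}^n$ and has error matrix and distortion
\[
\Sigma\triangleq\E\big((X-\Xh)(X-\Xh)\T\big),\qquad
\tr\Sigma=\E\|X-\Xh\|^2 .
\]

\emph{Side information at the decoder only.} Let $\Dd(\Delta)$ consist of the
auxiliary RVs $Z$ such that $\mathbf P_{Z|X,S,Y}=\mathbf P_{Z|S}$ and some
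measurable decoder $\Xh=f(Y,Z)$ has $\tr\Sigma\le\Delta$. The RDF is
\begin{equation}
R_{S;Z|Y}(\Delta)\triangleq\inf_{\Dd(\Delta)}I(S;Z|Y). \label{eq:Rd}
\end{equation}

\emph{Side information at both terminals.} Let $\Ded(\Delta)$ consist of the
RVs $\Xh$ such that $\mathbf P_{\Xh|X,S,Y}=\mathbf P_{\Xh|S,Y}$ and
$\tr\Sigma\le\Delta$. The RDF is
\begin{equation}
R_{S;\Xh|Y}(\Delta)\triangleq\inf_{\Ded(\Delta)}I(S;\Xh|Y). \label{eq:Red}
\end{equation}

Neither $Z$ nor $\Xh$ is assumed Gaussian, and $\inf\emptyset=\infty$. As in
\cite{sgc}, the task is to evaluate \eqref{eq:Rd} and \eqref{eq:Red}. For their
operational meaning, see \cite{wyner,yamamoto,draper}.

\subsection{Notation}

Logarithms are natural, $h$ is differential entropy, and $\Gs(0,Q)$ is the
centered Gaussian law with covariance $Q\succeq0$. We write $Q_{X|Y}$ for a
conditional covariance and $Q_{X,S|Y}$ for a conditional cross-covariance. By
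Gaussian conditioning, there are matrices $A$ and $B$ with
\[
M\triangleq\E(X|S,Y)=AS+BY .
\]
The innovation
\[
T\triangleq M-\E(X|Y)=A\big(S-\E(S|Y)\big)
\]
is Gaussian and independent of $Y$. Its covariance is
\begin{equation}
K\triangleq Q_{X|Y}-Q_{X|S,Y}=U\diag(\kappa_1,\dots,\kappa_n)U\T,
\label{eq:K}
\end{equation}
where $U$ is orthogonal and $\kappa_1\ge\dots\ge\kappa_n\ge0$. Put
\[
\Delta^-\triangleq\tr Q_{X|S,Y},\qquad \Delta^+\triangleq\tr Q_{X|Y},
\]
so that $\Delta^+-\Delta^-=\tr K$.

\subsection{Main Contribution and Organisation}

We prove the following theorem. Its hypothesis $K\ne0$ excludes only the case
$\E(X|S,Y)=\E(X|Y)$, in which there is nothing to transmit.

\begin{theorem}[Water-filling solution]\label{thm:main}
Let $(X,S,Y)$ be zero-mean jointly Gaussian with $K\neq0$. Under square-error
distortion, the RDFs \eqref{eq:Rd} and \eqref{eq:Red} have a common value
$R(\Delta)$ for every $\Delta\ge0$, described as follows.

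(a) If $\Delta^-<\Delta\le\Delta^+$, then
\begin{equation}
R(\Delta)=\frac12\sum_{i=1}^n\log\Big(1+\frac{\lambda_i}{\xi}\Big),
\quad \lambda_i=\max\{\kappa_i-\xi,0\}, \label{eq:wf}
\end{equation}
where $\xi>0$ solves $\sum_i\lambda_i=\Delta^+-\Delta$. Both infima are
attained. With $\Lambda\triangleq\diag(\lambda_1,\dots,\lambda_n)$, every
optimal reproduction satisfies
\begin{equation}
Q_{\Xh|Y}=Q_{X|Y}-\Sigma=U\Lambda U\T. \label{eq:struct}
\end{equation}

(b) $R(\Delta)=\infty$ for $\Delta\le\Delta^-$, and $R(\Delta)=0$ for
$\Delta\ge\Delta^+$.

(c) Suppose also that $S$ has dimension $n$, that $Q_{S|Y}\succ0$, and that
$Q_{X,S|Y}$ is invertible. Take a singular value decomposition
\[
\mathbf Q\triangleq Q_{S|Y}^{1/2}\,Q_{X,S|Y}^{-1}=VDU\T,
\]
with $D=\diag(d_1,\dots,d_n)$ and $d_1\le\dots\le d_n$. Then \eqref{eq:K} holds
with this $U$ and $\kappa_i=d_i^{-2}$. Hence
$\Delta^-=\tr Q_{X|Y}-\sum_i d_i^{-2}$, and \eqref{eq:wf} reads
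\[
R(\Delta)=\frac12\sum_{i=1}^n\log\frac{1}{1-\lambda_id_i^2},\quad
\lambda_i=\max\{d_i^{-2}-\xi,0\}.
\]
\end{theorem}

Theorem~1 of \cite{sgc} is the case (c). For $\Delta>\Delta^+$ no water level
exists, and its formula is to be read with $\Lambda=0$.

The converse in \cite{sgc} restricts attention to Gaussian test channels,
parametrizes their realizations, bounds a determinant by its diagonal, and
applies the Karush--Kuhn--Tucker (KKT) conditions. The shortest earlier route
known to us combines the Wolf--Ziv reduction with the textbook result for
parallel Gaussian sources. When written out, that route has three stages after
the reduction \cite[Section~10.3.3]{cover}. It splits the mutual information
over coordinates, applies the scalar RDF to each coordinate, and minimizes over
the allocation of distortion by the KKT conditions. These stages are needed
because the Shannon lower bound is loose once an eigenvalue lies below the water
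level.

We replace all three stages by one step: we add noise that lifts the low
eigenvalues to the water level, and the Shannon lower bound becomes exact.
Apart from Gaussian conditioning and the Gaussian entropy formula, the proof
needs only orthogonality, data processing and Gibbs' inequality. No known RDF
is invoked, not even the scalar one.

\begin{remark}[Sources of the ideas]
The passage from $X$ to $M$ is due to Wolf and Ziv \cite{wolfziv}. Entropy
bounds of Shannon's type \cite{shannon} are applied to the conditional mean,
without added noise, in \cite[Section~III-B]{zahedi} and
\cite[eq.~(15)]{eswaran}. Auxiliary noisy copies of a source appear in the
converse of Ozarow \cite{ozarow}, and auxiliary remote sources in \cite{song}.
Modifying a Gaussian covariance so that a simple bound becomes tight is the
principle of channel and source enhancement \cite{wss,rahman}. We know of no
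earlier derivation of water-filling from the noise chosen here. The test
channel of Section~\ref{sec:real} is the usual Gaussian one, in a convenient
scaling.
\end{remark}

Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:real} realizes
it, and Section~\ref{sec:water} deduces Theorem~\ref{thm:main}.

\section{Achievable Lower Bound on the RDFs}\label{sec:lower}

We begin with Wyner's comparison of the two problems \cite{wyner}.

\begin{lemma}\label{lem:order}
If $Z\in\Dd(\Delta)$ with decoder $\Xh=f(Y,Z)$, then $\Xh\in\Ded(\Delta)$ and
$I(S;\Xh|Y)\le I(S;Z|Y)$. In particular,
$R_{S;\Xh|Y}(\Delta)\le R_{S;Z|Y}(\Delta)$.
\end{lemma}

\begin{IEEEproof}
Given $(S,Y)$, the RV $Z$ is independent of $X$, and so is $f(Y,Z)$. The
inequality is data processing given $Y$.
\end{IEEEproof}

In the rest of this section and in the next, fix any $\xi>0$. Let
$\lambda_i=\max\{\kappa_i-\xi,0\}$ and
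\begin{align*}
L&\triangleq U\Lambda U\T, & \Gamma&\triangleq L+\xi I_n,\\
\Delta_\xi&\triangleq\Delta^+-\tr L, &
R_\xi&\triangleq\tfrac12\log\det(\Gamma/\xi).
\end{align*}
The matrix $\Gamma$ is $K$ with each eigenvalue $\kappa_i$ replaced by
$\max\{\kappa_i,\xi\}$. Thus $\Gamma\succeq K$ and $\Gamma\succ0$.

\begin{theorem}[Lower bound]\label{thm:lower}
Every $\Xh\in\Ded(\Delta_\xi)$ satisfies $I(S;\Xh|Y)\ge R_\xi$. If equality
holds, then $Q_{\Xh|Y}=Q_{X|Y}-\Sigma=L$.
\end{theorem}

\begin{IEEEproof}
We may assume $I(S;\Xh|Y)<\infty$. Take $N\sim\Gs(0,\Gamma-K)$ independent of
$(X,S,Y,\Xh)$, and define
\[
\Xt\triangleq M+N,\qquad \varepsilon\triangleq\Xt-\Xh .
\]
Given $Y$, the vector $\Xt=\E(X|Y)+T+N$ is Gaussian with covariance $\Gamma$.

The Markov condition on $\Xh$ gives $\E(X|S,Y,\Xh)=M$. Hence $X-M$ is
orthogonal to $M-\Xh$, and the second moment matrix of $M-\Xh$ is
$\Sigma-Q_{X|S,Y}$. Adding the covariance of $N$ gives
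\begin{equation}
\begin{aligned}
\E(\varepsilon\varepsilon\T)&=\Sigma-Q_{X|S,Y}+\Gamma-K\\
&=\Sigma-(Q_{X|Y}-L)+\xi I_n .
\end{aligned}\label{eq:err}
\end{equation}
Taking traces, $\E\|\varepsilon\|^2=\tr\Sigma-\Delta_\xi+n\xi\le n\xi$.

Since $N$ is independent of $(S,Y,\Xh)$ and $\Xt$ is a function of $(S,N,Y)$,
\begin{equation}
\begin{aligned}
I(S;\Xh|Y)&=I(S,N;\Xh|Y)\ge I(\Xt;\Xh|Y)\\
&=\tfrac12\log\det(2\pi e\Gamma)-h(\varepsilon|\Xh,Y).
\end{aligned}\label{eq:dp}
\end{equation}
Here $\varepsilon$ has a conditional density given $(\Xh,Y)$, with finite
conditional entropy, because $I(\Xt;\Xh|Y)$ is finite. Comparing that density
with the density $\varphi$ of $\Gs(0,\xi I_n)$ by Gibbs' inequality,
\begin{equation}
\begin{aligned}
h(\varepsilon|\Xh,Y)&\le-\E\log\varphi(\varepsilon)\\
&=\frac n2\log(2\pi\xi)+\frac{\E\|\varepsilon\|^2}{2\xi}
\le\frac n2\log(2\pi e\xi).
\end{aligned}\label{eq:gibbs}
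\end{equation}
Substituting \eqref{eq:gibbs} into \eqref{eq:dp} yields $I(S;\Xh|Y)\ge R_\xi$.

If equality holds, Gibbs' inequality is tight, so
$\varepsilon\sim\Gs(0,\xi I_n)$ is independent of $(\Xh,Y)$. Then
$\Xt=\Xh+\varepsilon$ gives $\Gamma=Q_{\Xh|Y}+\xi I_n$, and \eqref{eq:err}
gives $\Sigma=Q_{X|Y}-L$.
\end{IEEEproof}

\section{Optimal Test Channel Realization}\label{sec:real}

By Lemma~\ref{lem:order}, it is enough to attain $R_\xi$ with an encoder that
does not see $Y$. Define
\[
G\triangleq U\diag\Big(\sqrt{\lambda_i/(\lambda_i+\xi)}\Big)U\T .
\]
The matrices $G$, $K$ and $\Gamma$ are all diagonalized by $U$, and
$\kappa_i=\lambda_i+\xi$ whenever $\lambda_i>0$. Therefore
\begin{equation}
GKG=KG^2=G\Gamma G=L. \label{eq:G}
\end{equation}

\begin{theorem}[Test channel]\label{thm:real}
Let $W\sim\Gs(0,\xi I_n)$ be independent of $(X,S,Y)$, and set
\[
Z=GAS+W,\qquad \Xh=\E(X|Y)+G\big(Z-\E(Z|Y)\big).
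\]
Then $Z\in\Dd(\Delta_\xi)$ and $I(S;Z|Y)=R_\xi$.
\end{theorem}

\begin{IEEEproof}
By construction, $\mathbf P_{Z|X,S,Y}=\mathbf P_{Z|S}$ and $\Xh$ is a function
of $(Y,Z)$. We have $Z-\E(Z|Y)=GT+W$, so $Q_{Z|Y}=GKG+\xi I_n=\Gamma$ and
\[
I(S;Z|Y)=h(Z|Y)-h(W)=\tfrac12\log\det(\Gamma/\xi)=R_\xi .
\]
The vector $\Xh-\E(X|Y)=G(GT+W)$ has covariance $G\Gamma G=L$. Since $X-M$ is
orthogonal to $T$ and $W$, the cross-covariance of $X-\E(X|Y)=(X-M)+T$ with
this vector is $KG^2=L$. Hence $\Sigma=Q_{X|Y}-2L+L$, which has trace
$\Delta_\xi$.
\end{IEEEproof}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:main}(c), we have $G^2=LK^{-1}$ and
$K^{-1}A=Q_{X,S|Y}^{-\mathsf T}$. So $GZ=HS+GW$ with
$H=LQ_{X,S|Y}^{-\mathsf T}$, and $GW$ has covariance
$\xi G^2=L-HQ_{S|Y}H\T$. This is the realization found in \cite{sgc}.
\end{remark}

\section{Characterization of the RDFs via Water-Filling}\label{sec:water}

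\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) Theorem~\ref{thm:lower}, Lemma~\ref{lem:order} and Theorem~\ref{thm:real}
give, for every $\xi>0$,
\[
R_\xi\le R_{S;\Xh|Y}(\Delta_\xi)\le R_{S;Z|Y}(\Delta_\xi)\le R_\xi .
\]
Both infima are attained by the construction of Theorem~\ref{thm:real}. As
$\xi$ runs through $(0,\kappa_1]$, the number $\Delta_\xi$ increases
continuously through $(\Delta^-,\Delta^+]$; larger $\xi$ give
$\Delta_\xi=\Delta^+$ and $L=0$. Since
$R_\xi=\frac12\sum_i\log(1+\lambda_i/\xi)$, this proves \eqref{eq:wf}. By
Lemma~\ref{lem:order}, an optimal reproduction for \eqref{eq:Rd} is also optimal
for \eqref{eq:Red}. The equality case of Theorem~\ref{thm:lower} then gives
\eqref{eq:struct} for both problems.

(b) Both RDFs are nonnegative and nonincreasing. They vanish at $\Delta^+$ by
(a), and so also beyond it. For $\Delta\le\Delta^-$, both are at least
$R_\xi\ge\frac12\log(\kappa_1/\xi)$ for every $\xi\in(0,\kappa_1]$. Letting
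$\xi\downarrow0$ shows that they are infinite.

(c) In this case $A=Q_{X,S|Y}Q_{S|Y}^{-1}$, so
$K=Q_{X,S|Y}Q_{S|Y}^{-1}Q_{X,S|Y}\T$ and
\[
K^{-1}=\mathbf Q\T\mathbf Q=UD^2U\T .
\]
Thus $\kappa_i=d_i^{-2}$ and $\Delta^-=\Delta^+-\sum_id_i^{-2}$. Finally,
$1+\lambda_i/\xi$ and $1/(1-\lambda_id_i^2)$ both equal $1$ when
$\lambda_i=0$, and both equal $1/(\xi d_i^2)$ otherwise.
\end{IEEEproof}

\begin{remark}
The water level also satisfies $\sum_i\min\{\kappa_i,\xi\}=\Delta-\Delta^-$,
and $R(\Delta)=\frac12\sum_i\log\max\{\kappa_i/\xi,1\}$. This is the formula of
Tian and Chen \cite{tianchen}, as quoted in
\cite[eqs.~(11), (12), (28)]{zahedi}. The derivation in \cite{tianchen} is
disputed in \cite{sgc,gc}. We do not use or examine that derivation, but the
quoted formula and the formula of \cite{sgc} have the same value.
\end{remark}

\begin{example}
Let $K=\diag(4,1)$ and $\Delta=\Delta^-+3$, so that $\xi=2$ and
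$R(\Delta)=\frac12\log2$. Applied to $M$ itself, the Shannon lower bound has an
error budget of $3/2$ per coordinate and gives only
\[
\frac12\log\frac{4\cdot1}{(3/2)^2}=\frac12\log\frac{16}{9}.
\]
Now add noise of variance $1$ to the second coordinate. The covariance becomes
$\Gamma=\diag(4,2)$ and the budget becomes $2$ per coordinate. The same bound
now gives
\[
\frac12\log\frac{4\cdot2}{2^2}=\frac12\log2 ,
\]
which is the exact rate.
\end{example}

\section{Conclusion}

For jointly Gaussian vectors under square-error distortion, both indirect RDFs
are governed by a single matrix $\Gamma$, obtained by raising the eigenvalues
of $Q_{X|Y}-Q_{X|S,Y}$ to the water level. In the converse, $\Gamma$ is the
conditional covariance of a noisier source. In the direct part, it is the
conditional covariance of the test channel output. The two computations yield
the same determinant, which gives the water-filling formula and the equality of
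the two RDFs together.

\begin{thebibliography}{99}

\bibitem{shannon} C. E. Shannon, ``Coding theorems for a discrete source with a
fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, part 4, pp. 142--163, 1959.

\bibitem{berger} T. Berger, \emph{Rate Distortion Theory: A Mathematical Basis
for Data Compression}. Prentice-Hall, 1971.

\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information
Theory}, 2nd ed. Wiley, 2006.

\bibitem{dt} R. Dobrushin and B. Tsybakov, ``Information transmission with
additional noise,'' \emph{IRE Trans. Inf. Theory}, vol. 8, no. 5,
pp. 293--304, 1962.

\bibitem{wolfziv} J. K. Wolf and J. Ziv, ``Transmission of noisy information to
a noisy receiver with minimum distortion,'' \emph{IEEE Trans. Inf. Theory},
vol. 16, no. 4, pp. 406--411, 1970.

\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source
coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory},
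vol. 22, no. 1, pp. 1--10, 1976.

\bibitem{wyner} A. D. Wyner, ``The rate-distortion function for source coding
with side information at the decoder-II: General sources,'' \emph{Inf.
Control}, vol. 38, no. 1, pp. 60--80, 1978.

\bibitem{yamamoto} H. Yamamoto and K. Itoh, ``Source coding theory for
multiterminal communication systems with a remote source,'' \emph{Trans. IECE
Japan}, vol. E63, no. 10, pp. 700--706, 1980.

\bibitem{draper} S. C. Draper and G. W. Wornell, ``Side information aware coding
strategies for sensor networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 22,
no. 6, 2004.

\bibitem{tianchen} C. Tian and J. Chen, ``Remote vector Gaussian source coding
with decoder side information under mutual information and distortion
constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 10,
pp. 4676--4680, 2009.

\bibitem{zahedi} A. Zahedi, J. {\O}stergaard, S. H. Jensen, P. Naylor, and
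S. Bech, ``Distributed remote vector Gaussian source coding with covariance
distortion constraints,'' in \emph{Proc. IEEE ISIT}, 2014, arXiv:1401.6136.

\bibitem{sgc} E. Stylianou, M. Gkagkos, and C. D. Charalambous, ``Indirect rate
distortion functions with side information: Structural properties and
multivariate Gaussian sources,'' arXiv:2108.13488. Theorem numbers refer to the
version with this title.

\bibitem{gc} M. Gkagkos and C. D. Charalambous, ``Structural properties of
optimal test channels for distributed source coding with decoder side
information for multivariate Gaussian sources with square-error fidelity,''
arXiv:2011.10941, 2020.

\bibitem{eswaran} K. Eswaran and M. Gastpar, ``Remote source coding under
Gaussian noise: Dueling roles of power and entropy power,''
arXiv:1805.06515, 2018.

\bibitem{ozarow} L. Ozarow, ``On a source-coding problem with two channels and
three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, no. 10,
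pp. 1909--1921, 1980.

\bibitem{song} L. Song, J. Chen, and C. Tian, ``Broadcasting correlated vector
Gaussians,'' arXiv:1503.02927, 2015.

\bibitem{wss} H. Weingarten, Y. Steinberg, and S. Shamai, ``The capacity region
of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE
Trans. Inf. Theory}, vol. 52, no. 9, pp. 3936--3964, 2006.

\bibitem{rahman} M. S. Rahman and A. B. Wagner, ``Rate region of the vector
Gaussian one-helper source-coding problem,'' arXiv:1112.6367, 2011.

\end{thebibliography}

\end{document}
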